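# Necessity of the Tracy–Widom criteria for gap probabilities and Jánossy densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fredholm determinant of a kernel $(\varphi(x)\psi(y)-\psi(x)\varphi(y))/(x-y)$ obeys a closed system of differential equations when $(\varphi,\psi)$ solves a traceless linear system with rational coefficients. This theorem of Tracy and Widom was extended to Jánossy densities by Nishigaki. We prove that for analytic kernels of this form and of infinite rank, the Tracy–Widom criteria are also necessary. If they fail, then $\mathrm{Det}(\mathbb I-z\mathbf K_{(a,s)})$ satisfies no algebraic differential equation in $s$, for almost every $(a,z)$. Moreover, at $z=1$ and fixed $a$, neither the first Jánossy density nor the joint density of the first two particles satisfies such an equation in the locus of the first particle, for all but countably many $s$. For unitary ensembles with a positive analytic weight $w$ on an interval, we deduce that the gap generating functions satisfy equations of order and degree bounded in the matrix size if and only if $w'/w$ is rational.

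## 1. Introduction

Since Jimbo, Miwa, Môri and Sato expressed the gap probability of the sine kernel by a Painlevé transcendent [1], solving an eigenvalue statistic of random matrices has usually meant finding a differential equation for it. The standard source of such equations is the work of Tracy and Widom [2], which we cite as TW. It concerns the integrable kernels [3]

$$K(x,y)=\frac{\varphi(x)\psi(y)-\psi(x)\varphi(y)}{x-y}.\tag{1}$$

Their Fredholm determinants on a union of intervals are governed by a closed system of differential equations in the endpoints, provided that $\Psi=(\varphi,\psi)^t$ satisfies

$$m(x)\Psi'(x)=M(x)\Psi(x),\qquad M=\begin{bmatrix}A&B\\-C&-A\end{bmatrix},\tag{2}$$

with polynomials $m\ne0$, $A$, $B$, $C$. We call Eq. (2) the *TW criteria*. Their isomonodromic meaning was explained in Refs. [4–6].

Nishigaki [7] observed that conditioning on a particle acts on $\Psi$ by a rational $\mathrm{SL}(2)$ gauge transformation, which preserves Eq. (2). The method therefore covers Jánossy densities too. It reproduces the joint distributions of extremal eigenvalues found in Refs. [8,9], and it has since been applied to ratios of spacings [10]. Outside the TW class, for instance for kernels at finite temperature, one finds integro-differential equations instead [11–13].

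These results give sufficient conditions. They leave open whether Eq. (2) is a limitation of one method, which a better method could remove, or the actual boundary of the class of solvable kernels. The purpose of this article is to prove the latter. Let $K$ be an analytic kernel (1) of infinite rank that violates Eq. (2). We show that:

- for almost every $(a,z)$, the function $s\mapsto\mathrm{Det}(\mathbb I-z\mathbf K_{(a,s)})$ satisfies no algebraic differential equation of any order (Theorem 1);
- at $z=1$ and fixed $a$, which may be a spectral edge under an integrability assumption, the Jánossy density $t\mapsto J_1(t;(a,s))$ satisfies no such equation, for all but countably many $s$ (Theorem 2).

A uniform version (Theorem 3) applies to sequences of kernels of finite rank. Among positive analytic weights on an interval, it singles out the semiclassical ones. They were known to be characterized by differential relations among their orthogonal polynomials (see, e.g., Refs. [14,15]), whereas our hypothesis concerns only probabilities. To our knowledge, no general converse of the TW theorem has been proved before.

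The idea behind Theorem 1 is as follows. An algebraic differential equation cannot distinguish $\Psi$ from its conjugates over $\mathbb C(x)$, and we show that the conjugate may be chosen separately at each endpoint. The resulting solution branches when the endpoints collide, with an exponent given to leading order by the determinant of the two conjugates. If this determinant depended on $x$, we could produce more solutions than one equation can have. Its constancy turns out to be exactly Eq. (2), including the tracelessness.

The expansion at colliding endpoints is a formal relative of Jimbo's analysis of merging singularities [16]. Theorem 2 uses the parameterized Galois theory of Cassidy and Singer [17,18], a standard route to differential transcendence [19,20].

In Sect. 2 we recall the resolvent formulas and fix terminology. In Sect. 3 we prove the three theorems. Section 4 treats unitary ensembles and thinned or deformed kernels, and Sect. 5 lists what remains open.

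## 2. Gap probabilities and Jánossy densities

Let $\Psi$ be analytic on an open interval $X=(\alpha,\beta)$. Complex values are allowed, and no positivity is assumed. For two-component vectors we write

$$\langle f,g\rangle=f_1g_2-f_2g_1,\qquad \rho[f]=\langle f',f\rangle ,$$

so that $K(x,y)=\langle\Psi(x),\Psi(y)\rangle/(x-y)$ and $K(x,x)=\rho[\Psi]$. Put

$$E(a,s;z)=\mathrm{Det}(\mathbb I-z\mathbf K_{(a,s)}).$$

By the Fredholm series, $E$ is analytic on $X^2\times\mathbb C$. It is holomorphic on $\Delta^2\times\mathbb C$ if $\Psi$ is holomorphic on a disc $\Delta$. For a determinantal point process, $E$ generates the probabilities of finding a given number of particles in $(a,s)$.

Where $E\ne0$, define $Q$, $U$ and $V$ by

$$Q(x)=\Psi(x)+z\int_a^sK(x,y)Q(y)\,dy,\qquad U=Q(a),\qquad V=Q(s),$$

and let $R$ be the kernel of $(\mathbb I-z\mathbf K_{(a,s)})^{-1}\mathbf K$. The products $EQ$ and $ER$ are analytic in all variables. For every kernel (1), Eqs. (1.3), (1.7)–(1.9) and (2.8)–(2.10) of TW give

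$$R(x,y)=\frac{\langle Q(x),Q(y)\rangle}{x-y},\qquad \partial_sQ(x)=zR(x,s)V,\qquad \partial_s\log E=-z\langle\partial_sV,V\rangle,\tag{3}$$

$$\partial_sU=\frac{z\langle V,U\rangle}{s-a}\,V,\qquad \partial_aV=-\frac{z\langle V,U\rangle}{s-a}\,U .\tag{4}$$

Now set $z=1$. The Jánossy density for a single particle in $(a,s)$, located at $t$, is (see Sect. 2 of Ref. [7])

$$J(t,s):=J_1(t;(a,s))=E\,R(t,t)=E\,\langle\partial_tQ(t),Q(t)\rangle .\tag{5}$$

The joint density of the first two particles $t<s$ to the right of $a$ is

$$P_{12}(t,s)=-\partial_sJ=E\left(\langle\partial_sV,V\rangle\langle\partial_tQ(t),Q(t)\rangle-\frac{\langle Q(t),V\rangle^2}{(s-t)^2}\right).\tag{6}$$

We use these formulas as definitions for all $t\in X$ and all kernels (1).

An analytic function $f(s)$ has *complexity at most $n$* if a nonzero complex polynomial of total degree at most $n$ vanishes identically on $(s,f,f',\dots,f^{(n)})$. It is *differentially algebraic* (DA) if this holds for some $n$. Let $W_n(y)$ be the Wronskian of all monomials of degree at most $n$ in $s,y,\dots,y^{(n)}$. These monomials are linearly independent over the constants, so $W_n$ is a nonzero differential polynomial over $\mathbb Q[s]$. By the Wronskian criterion,

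$$f\ \text{has complexity at most}\ n\iff W_n(f)=0.\tag{7}$$

Let $\mathcal T_d$ be the class of all $\Psi$ such that $m\Psi'=M\Psi$ for some nonzero pair $(m,M)$ of polynomials of degree at most $d$, with $M$ traceless. Here $m=0$ is allowed.

**Lemma 1.**

*(a) $K$ has finite rank if and only if $\varphi,\psi$ are linearly dependent over $\mathbb C(x)$.*

*(b) $\Psi$ belongs to some $\mathcal T_d$ if and only if $K$ has finite rank or satisfies the TW criteria.*

*(c) $\mathcal T_d$ is the zero set of a family $\mathcal M_d$ of differential polynomials in $\varphi,\psi$ over $\mathbb Q[x]$.*

*Proof.* (a) If $\Psi=h\,p$ with a scalar $h$ and a polynomial vector $p\neq0$, then $K$ is $h(x)h(y)$ times a polynomial. Conversely, let $K$ have finite rank and $\Psi\not\equiv0$. There is a nontrivial relation $\sum_jc_jK(x,y_j)=0$ with distinct $y_j$ and $\Psi(y_j)\ne0$. It says that $\Psi(x)$ is proportional to the nonzero rational vector $\sum_jc_j\Psi(y_j)/(x-y_j)$.

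(b) If $m=0$, a nonzero row of $M$ is a dependence over $\mathbb C(x)$. If $\Psi=h\,p$, take $m=0$ and $M=\langle\,\cdot\,,p\rangle p$.

(c) Membership in $\mathcal T_d$ means that the vectors

$$x^i\Psi',\quad x^i(\varphi,-\psi)^t,\quad x^i(\psi,0)^t,\quad x^i(0,\varphi)^t\qquad(0\le i\le d)\tag{8}$$

are linearly dependent over the constants. Stack each vector with all its derivatives into a column, and let $\mathcal M_d$ consist of the maximal minors of the resulting matrix. ∎

## 3. Necessity of the Tracy–Widom criteria

### 3.1. Gap probabilities

**Theorem 1.** *Let $K$ be a kernel (1) of infinite rank, with $\Psi$ analytic on $X$. The following are equivalent.*

*(i) $\Psi$ satisfies the TW criteria (2).*

*(ii) A single nonzero polynomial with constant coefficients vanishes on $(E,\partial_sE,\dots,\partial_s^nE)$ for some $n$ and all $(a,s,z)$.*

*(iii) The set of $(a,z)\in X\times\mathbb R$ for which $s\mapsto E(a,s;z)$ is DA has positive Lebesgue measure.*

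*(iv) For $a,s$ in some subinterval and all $z$, the function $E$ satisfies a nontrivial polynomial differential equation in $s$ whose coefficients are meromorphic functions of $s$ alone.*

We first dispose of the easy implications.

(i)⇒(ii) is a consequence of the TW system (Sects. I A and II of TW), applied to $\sqrt z\,\Psi$. Suppose the degrees in Eq. (2) are at most $d$. List $s$, $a$, the coefficients of $m$ and $M$, the determinant $E$, the components of $\sqrt z\,U$ and $\sqrt z\,V$, and the auxiliary functions $u_j,v_j,w_j$ of TW with $j\le d$. The $s$-derivative of each of these $n$ quantities is a universal rational function of them, whose denominator is a power of $m(s)(s-a)$. Hence $E,\dots,\partial_s^nE$ are $n+1$ rational functions of $n$ variables. They satisfy a polynomial relation that depends only on $d$.

(ii)⇒(iii) is trivial. If (iii) holds, then by Eq. (7) some $W_n(E)$ vanishes for all $s$ on a set of $(a,z)$ of positive measure. By analyticity it vanishes identically, which gives (iv).

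Sections 3.2–3.4 prove (iv)⇒(i). The proof takes place on a complex disc $\Delta$ on which $\Psi$ is holomorphic and the equation holds. It does not use that $\Delta$ meets the real line.

### 3.2. Expansion at colliding endpoints

Let $L_0$ be the field of meromorphic functions of $x\in\Delta$. By (iv), $E$ and its $s$-derivatives generate a field of finite transcendence degree over $L_0$. This field contains $\partial_s\log E$. By Eq. (3), there is therefore a nonzero differential polynomial $\Pi$ over $L_0$ with

$$\Pi\bigl(z\langle\partial_sV,V\rangle\bigr)=0 .\tag{9}$$

Its coefficients are evaluated at $s$. Let $\Pi_0\ne0$ be its homogeneous part of lowest degree.

We need two classical facts about a differential field $F$ of characteristic zero.

**(D1)** Suppose that $y'\in F$ has no primitive in $F$. Alternatively, suppose that $y'/y\in F$ and that no nonzero integer multiple of $y'/y$ is the logarithmic derivative of an element of $F$. Then $y$ is transcendental over $F$, and $F(y)$ has the same constants as $F$ [21, Sect. 5.1].

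**(D2)** (Ostrowski; see Ref. [22].) Suppose that $y_i'\in F$ and that $F(y_1,\dots,y_n)$ has the same constants as $F$. If the $y_i$ are algebraically dependent over $F$, then a nontrivial linear combination of them with constant coefficients lies in $F$.

Below, $L$ denotes any differential field containing $L_0$. Its field of constants may be larger than $\mathbb C$. Introduce indeterminates $\varepsilon$ and $\ell$, standing for $s-a$ and $\log(s-a)$, and put

$$\mathcal R_L=L((\varepsilon))[\ell].$$

Let $D$ differentiate the coefficients in $L$. Let $\partial_\varepsilon$ be the derivative in $\varepsilon$, with $\partial_\varepsilon\ell=1/\varepsilon$. Define the commuting derivations

$$\partial_a=-\partial_\varepsilon,\qquad \partial_s=D+\partial_\varepsilon .$$

The automorphism $\Theta=\exp(-\varepsilon D)$ of $\mathcal R_L$ satisfies $\partial_s\Theta=\Theta\partial_\varepsilon$. For $c\in L$ write $c(s)=c$ and $c(a)=\Theta c$, and denote these two copies of $L$ by $L_s$ and $L_a$. Then $\partial_ac(a)=c'(a)$ and $\varepsilon=x(s)-x(a)$.

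**Lemma 2.**

*(a) In the fraction field of $\mathcal R_L$ we have $\ker\partial_a=L_s$ and $\ker\partial_s=L_a$.*

*(b) Both derivations map $\mathcal R_L$ onto itself. If $f\in\varepsilon^{-1}L[[\varepsilon]][\ell]$ has degree less than $n$ in $\ell$, then all its primitives, for either derivation, lie in $L[[\varepsilon]][\ell]$ and have degree at most $n$.*

*(c) Let $L'\supset L$, and let $\sigma:L\to L'$ be a differential embedding that fixes the field of constants $C_L$. Then $c\otimes d\mapsto(\sigma c)(a)\,d(s)$ is injective on $L\otimes_{C_L}L$.*

*Proof.* Conjugation by $\Theta$ reduces (a) and (b) to statements about $\partial_\varepsilon$. Part (a) follows from (D1), since $1/\varepsilon$ has no primitive in $L((\varepsilon))$. Part (b) follows by integrating $\varepsilon^i\ell^j$ term by term.

For (c), let $c_1,\dots,c_n$ be linearly independent over $C_L$. Their Wronskian is nonzero, and hence so is that of the $\sigma c_i$. The elements $(\sigma c_i)(a)$ are therefore linearly independent over $\ker\partial_a$. ∎

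Consider solutions $U,V\in\mathcal R_L[[z]]^2$ of Eqs. (4) and (9). By Lemma 2(a), their terms of order $z^0$ are $u(a)$ and $v(s)$ for some $u,v\in L^2$. We call a pair $(u,v)$ that arises in this way *admissible over $L$*. The lowest power of $z$ in Eq. (9) shows that

$$\Pi_0(\rho[v])=0\qquad\text{for every admissible pair }(u,v).\tag{10}$$

The coefficients of the Neumann series of the actual functions $U,V$ are holomorphic on $\Delta^2$. Setting $a=s-\varepsilon$ and expanding in $\varepsilon$ shows that $(\Psi,\Psi)$ is admissible over $L_0$.

### 3.3. Two operations on admissible pairs

The first operation conjugates one endpoint and leaves the other alone.

**Lemma 3.** *Let $(u,v)$ be admissible over $L$. Let $L'\supset L$, and let $\sigma:L\to L'$ be a differential embedding that fixes $x$ and the constants of $L$. Then $(\sigma u,v)$ is admissible over an extension of $L'$.*

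*Proof.* Let $F_0\subset L((\varepsilon))$ be the field generated by $L_a$ and $L_s$. Apply Lemma 2(c) to the identity and to $\sigma$. It shows that

$$h:\ c(a)\,d(s)\longmapsto(\sigma c)(a)\,d(s)$$

defines an embedding $F_0\to L'((\varepsilon))$. This embedding commutes with both derivations and fixes $\varepsilon$ and $L_s$.

Let $y_1,y_2,\dots$ be the components of the coefficients of $z,z^2,\dots$ in $U$ and $V$, in this order. Let $F_j$ be the field generated over $F_{j-1}$ by $y_j$ and its derivatives. By Eq. (4), one of $\partial_sy_j$ and $\partial_ay_j$ is a polynomial in $y_1,\dots,y_{j-1}$ over $F_0$. Enlarging $L'$ at each step, we extend $h$ to a differential embedding of $F_j$ into the fraction field of $\mathcal R_{L'}$, with $h(y_j)\in\mathcal R_{L'}$.

Write $F=F_{j-1}$ and $y=y_j$, and suppose that $\partial_sy=f$ is such a polynomial. The other case is the same with $a$ and $s$ exchanged. Since $h(f)\in\mathcal R_{L'}$, we can choose $y_*\in\mathcal R_{L'}$ with $\partial_sy_*=h(f)$.

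We have $F_j=F(y,\partial_ay,\partial_a^2y,\dots)$. Each generator is a $\partial_s$-primitive over $F$, and both fields have the $\partial_s$-constants $L_a$. Let $n\le\infty$ be maximal such that the $\partial_a^iy$ with $i<n$ are algebraically independent over $F$. If $n<\infty$, then (D2) gives

$$\Lambda y=g\in F,\qquad \Lambda=\partial_a^n+\sum_{i<n}c_i(a)\,\partial_a^i,\quad c_i\in L .$$

In either case, the $\partial_a^iy$ with $i<n$ generate $F_j$ over $F$.

For $n<\infty$, let $\Lambda^\sigma$ be the operator with coefficients $(\sigma c_i)(a)$. Then

$$\partial_s\bigl(h(g)-\Lambda^\sigma y_*\bigr)=h(\Lambda f)-\Lambda^\sigma h(f)=0,$$

so $h(g)-\Lambda^\sigma y_*=b(a)$ for some $b\in L'$. Adjoin to $L'$ a solution $c$ of

$$c^{(n)}+\sum_{i<n}(\sigma c_i)\,c^{(i)}=b$$

for which $c,\dots,c^{(n-1)}$ are algebraically independent over $L'$. For $n=\infty$, adjoin a differential indeterminate $c$. Put $\hat y=y_*+c(a)$. Then $\partial_s\hat y=h(f)$, and $\Lambda^\sigma\hat y=h(g)$ if $n<\infty$.

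The elements $c^{(i)}(a)=c^{(i)}+O(\varepsilon)$, $i<n$, are algebraically independent over $\mathcal R_{L'}$. Indeed, given a relation, take the coefficient of a power of $\ell$ that occurs in it, divide by the lowest power of $\varepsilon$, and set $\varepsilon=0$. This would give a relation among the $c^{(i)}$ over $L'$.

Thus $\partial_a^iy\mapsto\partial_a^i\hat y$ ($i<n$) extends $h$ to an embedding of $F_j$. It commutes with both derivations, because it does so on the generators.

Finally, take the union of the enlarged fields and apply $h$ to all coefficients of $U$ and $V$. Equations (4) and (9) are preserved, since $h$ fixes $\varepsilon$ and $L_s$. The new terms of order $z^0$ are $(\sigma u)(a)$ and $v(s)$. ∎

The second operation is a formal version of winding one endpoint around the other a number of times of order $1/z$. Regard a pair as a $2\times2$ matrix with columns $u,v$, and put

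$$H(\lambda)=\frac12\begin{bmatrix}\lambda+\lambda^{-1}&\lambda-\lambda^{-1}\\ \lambda-\lambda^{-1}&\lambda+\lambda^{-1}\end{bmatrix},\qquad H(\lambda)H(\mu)=H(\lambda\mu).$$

**Lemma 4.** *Let $(u,v)$ be admissible over $L$, let $\nu=\langle v,u\rangle$, and let $\tau$ be a new constant. Then $(u,v)H(e^{\tau\nu})$ is admissible over the subfield $L_1=L(\tau,e^{\tau\nu})$ of $L((\tau))$.*

*Proof.* By Eq. (4), Lemma 2(b) and induction, the coefficients of $z^n$ in $U,V$ have entries in $L[[\varepsilon]][\ell]$ of degree at most $n$ in $\ell$. Hence $U,V\in L[[\varepsilon,z,\zeta]]^2$, where $\zeta=z\ell$. In these variables Eq. (4) reads

$$\begin{aligned}\Bigl(\varepsilon D+\varepsilon\frac{\partial}{\partial\varepsilon}+z\frac{\partial}{\partial\zeta}\Bigr)U&=z\langle V,U\rangle V,\\ \Bigl(\varepsilon\frac{\partial}{\partial\varepsilon}+z\frac{\partial}{\partial\zeta}\Bigr)V&=z\langle V,U\rangle U .\end{aligned}\tag{11}$$

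At $\varepsilon=0$ this gives $\partial U/\partial\zeta=\langle V,U\rangle V$ and $\partial V/\partial\zeta=\langle V,U\rangle U$. So $\langle V,U\rangle|_{\varepsilon=0}$ is a series $\nu_z\in L[[z]]$ independent of $\zeta$, and

$$(U,V)|_{\varepsilon=0}=(u_z,v_z)\,H(e^{\zeta\nu_z}),\qquad u_z,v_z\in L[[z]]^2 .\tag{12}$$

The constant terms of $u_z,v_z,\nu_z$ are $u,v,\nu$.

The ring $\mathcal S=L[\zeta,e^{\pm\zeta\nu}]$ is stable under $D$ and $\partial/\partial\zeta$. We claim that the coefficient of each $\varepsilon^iz^j$ in $U,V$ has entries in $\mathcal S$. For $i=0$ this follows from Eq. (12). For $i\ge1$, Eq. (11) expresses $i$ times this coefficient by coefficients with smaller $i+j$, and the claim follows by induction.

The substitution $\zeta\mapsto\zeta+\tau$ commutes with $\partial_a$ and $\partial_s$, and it fixes $L$, $\varepsilon$ and $z$. It therefore preserves Eqs. (4) and (9). It maps $\mathcal S$ into $L_1[[\zeta]]$, so the new solution lies in $\mathcal R_{L_1}[[z]]$. By Eq. (12), its value at $\varepsilon=z=\zeta=0$ is $(u,v)H(e^{\tau\nu})$. ∎

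### 3.4. Constancy of the exponent

**Proposition 1.** *For every admissible pair $(u,v)$, the determinant $\nu=\langle v,u\rangle$ is a constant.*

*Proof.* Let $(u,v)$ be admissible over $L$, and suppose that $\nu'\ne0$. A logarithmic derivative in $L(\tau)$ has degree at most zero in $\tau$, so it is not a nonzero integer multiple of $\tau\nu'$. By (D1), $e^{\tau\nu}$ is transcendental over $L(\tau)$, and $L_1$ has the same constants as $L(\tau)$. Hence $e^{\tau\nu}\mapsto2e^{\tau\nu}$ defines a differential automorphism $\sigma$ of $L_1$ over $L(\tau)$, to which Lemma 3 applies.

Put $(u_1,v_1)=(u,v)H(e^{\tau\nu})$. Then $\sigma(u_1,v_1)=(u_1,v_1)H(2)$, so $\sigma u_1=(5u_1+3v_1)/4$. By Lemmas 4 and 3, the pair

$$(\sigma u_1,v_1)=(u,v)H(e^{\tau\nu})\,T,\qquad T=\begin{bmatrix}5/4&0\\3/4&1\end{bmatrix},$$

is admissible. Its determinant $\langle v_1,\sigma u_1\rangle=5\nu/4$ is again nonconstant, so we can repeat the construction. After rescaling the new constants, we find for every $n$ an admissible pair

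$$(u,v)\,H(\lambda_1)T\cdots H(\lambda_n)T,\qquad \lambda_j'=\tau_j\nu'\lambda_j,\quad \tau_j'=0,\tag{13}$$

where $\tau_1,\lambda_1,\dots,\tau_n,\lambda_n$ are algebraically independent over $L$.

For a vector $\gamma$ of differential indeterminates, put $\mathcal P(\gamma)=\Pi_0(\rho[(u,v)\gamma])$. This differential polynomial is nonzero, because the matrix $(u,v)$ is invertible and $\rho[(y,1)^t]=y'$. Let $k\ge1$ bound its order, and let $\delta=(1/\nu')D$. We may regard $\mathcal P$ as a nonzero polynomial over $L$ in the coefficients of the jet

$$\sum_{i\le k}\frac{\eta^i}{i!}\,\delta^i\gamma\pmod{\eta^{k+1}} .$$

Taking jets is a ring homomorphism, and it sends $\lambda_j$ to $\lambda_je^{\tau_j\eta}$. By Eqs. (10) and (13), $\mathcal P$ vanishes on

$$H(\lambda_1e^{\tau_1\eta})T\cdots H(\lambda_ne^{\tau_n\eta})T\,(0,1)^t .$$

By algebraic independence, this remains true when the $\tau_j$ and $\lambda_j\ne0$ are replaced by arbitrary complex numbers.

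Let $\mathcal O=\mathbb C[\eta]/(\eta^{k+1})$. Let $G$ be the Zariski closure, in the complex algebraic group $\mathrm{GL}(2,\mathcal O)$, of the semigroup generated by all $H(\lambda e^{\tau\eta})T$. Expanding the coefficients of $\mathcal P$ in a basis of $L$ over $\mathbb C$, we see that $\mathcal P$ vanishes on $G\,(0,1)^t$.

A closed subsemigroup of an algebraic group is a subgroup. So $G$ contains $T$, $H(\lambda)$ and $H(e^{\tau\eta})$, and its Lie algebra contains

$$S=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad TST^{-1},\qquad \eta S .$$

The eigenvectors of $S$ are $(1,\pm1)^t$, and those of $TST^{-1}$ are $(5,7)^t$ and $(5,-1)^t$. Having no common eigenvector, these two matrices generate $\mathfrak{sl}(2,\mathbb C)$. Together with $\eta S$ they generate $\mathfrak{sl}(2,\mathcal O)$.

Thus $G\supset\mathrm{SL}(2,\mathcal O)$, and the orbit of $(0,1)^t$ contains every vector of $\mathcal O^2$ that is nonzero modulo $\eta$. This set is Zariski dense, so $\mathcal P=0$, a contradiction. ∎

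*Proof of (iv)⇒(i).* Consider the differential ring $L_0\otimes_{\mathbb C(x)}L_0$ and its element

$$\omega=\varphi\otimes\psi-\psi\otimes\varphi .$$

In characteristic zero this ring is reduced, and its minimal prime ideals are differential ideals. Let $L'$ be the fraction field of its quotient by a minimal prime. Regard the first factor as the inclusion $L_0\subset L'$, and the second as an embedding $\sigma$.

By Lemma 3, $(\sigma\Psi,\Psi)$ is admissible. By Proposition 1, the image $\langle\Psi,\sigma\Psi\rangle$ of $\omega$ is a constant. So $\omega'$ lies in every minimal prime, that is,

$$\varphi'\otimes\psi-\psi'\otimes\varphi+\varphi\otimes\psi'-\psi\otimes\varphi'=0 .\tag{14}$$

Since $K$ has infinite rank, Lemma 1(a) provides $\mathbb C(x)$-linear maps $\pi_1,\pi_2:L_0\to\mathbb C(x)$ dual to $\varphi,\psi$. Applying them to the second factor of Eq. (14) gives

$$\varphi'=-\pi_2(\psi')\,\varphi+\pi_2(\varphi')\,\psi,\qquad \psi'=\pi_1(\psi')\,\varphi-\pi_1(\varphi')\,\psi .$$

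Applying $\pi_1$ to the first identity gives $\pi_1(\varphi')=-\pi_2(\psi')$. The coefficient matrix is therefore rational and traceless, which is Eq. (2). This completes the proof of Theorem 1. ∎

### 3.5. Jánossy densities

In Theorem 1 the parameters $a$ and $z$ must vary. Conditioning on one particle allows us to fix both.

**Theorem 2.** *Let $K$ be a kernel (1) of infinite rank, with $\Psi$ analytic on $X=(\alpha,\beta)$, and let $z=1$. Fix $a\in X$. Alternatively, let $a=\alpha\ge-\infty$, and assume for all $s\in X$ that $\varphi,\psi\in L^2(\alpha,s)$ and that $\mathbf K_{(\alpha,s)}$ is of trace class.*

*If $\Psi$ violates the TW criteria, then for all but countably many $s\in(a,\beta)$ neither $t\mapsto J(t,s)$ nor $t\mapsto P_{12}(t,s)$ is DA. If $\Psi$ satisfies them and $a\in X$, both functions are DA for every $s$.*

We use two results of parameterized Galois theory. Let $F$ be a field of characteristic zero with commuting derivations $\partial_s,\partial_t$, whose field $k_0$ of $\partial_s$-constants is differentially closed. Let $Y$ be a fundamental matrix, of determinant one, of a traceless $2\times2$ system $\partial_sY=\mathcal AY$ over $F$. Suppose that the differential field $F\langle Y\rangle$ has no new $\partial_s$-constants.

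**(G1)** The differential automorphisms of $F\langle Y\rangle$ over $F$ act by $Y\mapsto Yg$. They form a differential algebraic subgroup $\mathcal G\subset\mathrm{SL}(2,k_0)$, whose fixed field is $F$ [17, Theorem 3.5].

**(G2)** If $\mathcal G$ is Zariski dense, then either it equals $\mathrm{SL}(2,k_0)$, or it is conjugate in $\mathrm{SL}(2,k_0)$ to the subgroup of matrices with $\partial_t$-constant entries ([18, Proposition 42]; see also [17, Sect. 6] and [20, Remark 2.9]).

*Proof of Theorem 2.* **Step 1: analytic preliminaries.** We claim that $E$, $EQ(t)$ and $J$ are analytic in $(t,s)\in X\times(a,\beta)$, and that $Q(t)\to\Psi(t)$ with all $t$-derivatives as $s\downarrow a$. For $a\in X$ this is clear.

For $a=\alpha$, the norm of $\mathbf K_{(\alpha,s)}$ tends to zero as $s\downarrow\alpha$, and $t\mapsto K(t,\cdot)\in L^2(\alpha,s)$ is analytic. This gives the analyticity in $t$ for $s$ near $\alpha$, and the limit. For $a_1$ near $\alpha$, let $\Psi_1$ be the function $Q$ of the interval $(\alpha,a_1)$. By the Schur complement formula, for $s>a_1$ the functions $Q$ and $E/E|_{s=a_1}$ are those of $\Psi_1$ on $(a_1,s)$. This proves the claim, and also Eq. (3).

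By Eq. (7) and analyticity, if $J$ or $P_{12}$ is DA in $t$ for uncountably many $s$, then some $W_n$, taken in the variable $t$, annihilates it for all $s$.

If Eq. (2) holds and $a\in X$, then $Q(t)$ satisfies a linear system with rational coefficients whenever $E\ne0$. This is the content of Eqs. (2.12), (2.13), (2.23), (2.24) and Sect. II D of TW. The last assertion of the theorem now follows from Eqs. (5) and (6). From here on, assume that Eq. (2) fails.

**Step 2: a unipotent element.** The function $V$ is not identically zero. Otherwise Eq. (3) would give $Q=\Psi$, and so $\Psi=V=0$. Choose a disc $\Delta$, centered in $(a,\beta)$, such that $Q$ is holomorphic in $(t,s)\in\Delta^2$. Let $L$ be a differential closure of the field of meromorphic functions on $\Delta$; its constants are $\mathbb C$. We use $\mathcal R_L$ with $t$ in the role of $a$, so that $\varepsilon=s-t$.

Let $F$ be the field generated by $L_t$ and $L_s$. By Eq. (3), the series $Q\in L[[\varepsilon]]^2$ satisfies

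$$\partial_sQ=\mathcal AQ,\qquad \mathcal A=\varepsilon^{-1}\langle V,\,\cdot\,\rangle V,\qquad Q|_{\varepsilon=0}=V\in L_s^2 .\tag{15}$$

Choose $\xi\in L[[\varepsilon]]^2$ with $\langle Q,\xi\rangle=1$. Since $\mathcal A$ is traceless, $\mathcal A\xi-\partial_s\xi=bQ$ for a scalar $b$, and Eq. (15) gives $b=\varepsilon^{-1}+O(1)$. Let $y\in\ell+L[[\varepsilon]]$ satisfy $\partial_sy=b$. Then $Y=(Q,\ \xi+yQ)$ is a fundamental matrix of determinant one.

By Lemma 2(a), (G1) applies with $k_0=L_t$. The shift $\ell\mapsto\ell+1$ defines a unipotent element of $\mathcal G$, which acts on solutions by

$$f\longmapsto f+\langle Q,f\rangle Q .\tag{16}$$

Its only invariant line is that of $Q$.

**Step 3: descent to rational functions of $t$.** Let $\Gamma$ be the group of all field automorphisms of $L$ over $\mathbb C(x)$, differential or not. By Lemma 2(c), it acts on $F$ through $L_t$, fixing $L_s$. The action commutes with $\partial_s$ and fixes $\mathcal A$ and $\partial_t\mathcal A=\mathcal A/\varepsilon$. We claim that its fixed field is $L_s(t)$.

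Let $f$ be fixed. Write $f\sum_ic_i(t)d_i(s)=\sum_ib_i(t)d_i(s)$, with the $d_i$ linearly independent over $\mathbb C$ and $(c_i)\ne0$. The solutions $(b_i,c_i)$ of this equation form a $\Gamma$-stable vector space over $L$. Its reduced echelon basis is fixed by $\Gamma$. Since $L$ is algebraically closed, that basis has entries in $\mathbb C(x)$. Some basis vector has $(c_i)\ne0$, which proves the claim.

**Step 4: the group $\mathcal G$ is all of $\mathrm{SL}(2,L_t)$.** Suppose first that $\mathcal G$ preserves the line of $Q$. By (G1) this line is defined over $F$, and it is stable under $\partial_s-\mathcal A$. Any line with these two properties is, after multiplication by $Y^{-1}$, defined over $L_t$. It is then invariant under the map (16), so it is the line of $Q$. This uniqueness shows that $\Gamma$ fixes the line. By Step 3, $Q$ is proportional to a vector with entries in $L_s[t]$.

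Suppose next that $\mathcal G$ is conjugate to $\mathrm{SL}(2,\mathbb C)$. Choose $Z=Yg_0$, with $g_0\in\mathrm{SL}(2,L_t)$, on which $\mathcal G$ acts by complex matrices. By (G1), $\mathcal B=\partial_tZ\cdot Z^{-1}$ lies in $\mathfrak{sl}(2,F)$. Write $Q=Zc$ with $c\in L_t^2$. In the basis $Z$, the map (16) has the matrix $1+\langle c,\cdot\,\rangle c$. Its entries are complex numbers, so $c\in\mathbb C^2$ and $\partial_tQ=\mathcal BQ$. Moreover,

$$\partial_s\mathcal B=[\mathcal A,\mathcal B]+\partial_t\mathcal A .$$

If $\mathcal B_1\in\mathfrak{sl}(2,F)$ also solves this equation, then $Z^{-1}(\mathcal B-\mathcal B_1)Z$ has entries in $L_t$ and commutes with $\mathrm{SL}(2,\mathbb C)$. Being traceless, it vanishes. So $\Gamma$ fixes $\mathcal B$, and $\mathcal B$ has entries in $L_s(t)$.

In both cases the vectors (8), formed from $Q$ in the variable $t$, are linearly dependent over $L_s=\ker\partial_t$ for some $d$. Hence the minors $\mathcal M_d$ vanish on $Q$, first on $\Delta^2$ and then, by Step 1, wherever $E\ne0$. Letting $s\downarrow a$ gives $\Psi\in\mathcal T_d$, which contradicts Lemma 1(b).

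So $\mathcal G$ does not preserve the line of $Q$. It therefore contains two unipotent elements with different invariant lines, and it is Zariski dense. By (G2) and the second case, $\mathcal G=\mathrm{SL}(2,L_t)$.

**Step 5: conclusion.** Let a differential polynomial in $\partial_t$ over $F$ vanish on $Q$. By Step 4 it vanishes on $Yc$ for all nonzero $c\in L_t^2$, in particular for all nonzero $c\in\mathbb C[t]^2$. The jets of such $c$ are Zariski dense and $Y$ is invertible, so the differential polynomial is zero.

By Eqs. (5) and (6), each of $J$ and $P_{12}$ has the form $\mathcal J(Q)$, where $\mathcal J\notin F$ is a differential polynomial over $F$. The polynomials $\mathcal J,\partial_t\mathcal J,\dots$ have strictly increasing orders, so they are algebraically independent over $F$. Thus $W_n(\mathcal J)\ne0$ for every $n$, and it cannot vanish on $Q$. By Step 1 the theorem follows. ∎

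### 3.6. A uniform version

**Theorem 3.** *For every $n$ there is a $d$ with the following property. If $\Psi$ is analytic, with $K$ of any rank, and $s\mapsto E(a,s;z)$ has complexity at most $n$ for all $(a,z)$, then $\Psi\in\mathcal T_d$.*

*Proof.* The Taylor coefficients of $E(s-\varepsilon,s;z)$ in $\varepsilon$ and $z$ are universal differential polynomials in $\Psi$ over $\mathbb Q$. Hence $W_n(E)=0$ is equivalent to a system $\Sigma$ of differential polynomial equations for $\varphi,\psi$ over $\mathbb Q(x)$. By the Ritt–Raudenbush theorem [23], the radical differential ideal generated by $\Sigma$ is an intersection of finitely many prime differential ideals $\mathfrak p_i$.

Seidenberg's theorem [24] states that every finitely generated differential extension of $\mathbb Q(x)$ is isomorphic over $\mathbb Q(x)$ to a field of meromorphic functions on a disc. So each $\mathfrak p_i$ is the ideal of all relations of some $\Psi_i$ that is holomorphic on a disc.

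This $\Psi_i$ satisfies $\Sigma$. By the implication (iv)⇒(i) and Lemma 1(b), it lies in some $\mathcal T_{d_i}$. For $d=\max_id_i$, the family $\mathcal M_d$ is contained in every $\mathfrak p_i$. It therefore vanishes on all solutions of $\Sigma$. ∎

### 3.7. Sharpness

A single gap probability, with $a$ and $z$ both fixed, cannot replace the hypotheses of Theorems 1 and 2.

**Proposition 2.** *Let $f$ be a nonconstant DA function, analytic near $a$, with $f(a)=1$. Then $f(s)=E(a,s;1)$ near $a$ for some analytic kernel (1) of infinite rank that violates the TW criteria. No positivity of this kernel is asserted.*

*Proof.* Choose an analytic $g$ that is not DA and has $g(a)\ne0$, such as a translate of the gamma function (Hölder's theorem). Put $V=(gy,g)^t$ with $y'=-f'/(fg^2)$, so that $\rho[V]=-f'/f$.

With this $V$, Eq. (15) has a regular singular point at $s=t$, whose residue is nilpotent and annihilates $V(t)$. The Frobenius method gives a solution $Q(t;s)$, holomorphic near $(a,a)$, with $Q(t;t)=V(t)$. Put $\Psi=Q(\,\cdot\,;a)$. Both $Q$ and the resolvent function of $\Psi$ satisfy

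$$\partial_sQ(t;s)=\frac{\langle Q(t;s),Q(s;s)\rangle}{t-s}\,Q(s;s),$$

and they agree at $s=a$. This equation determines the Taylor coefficients in $s-a$ recursively, so the two functions coincide. Equation (3) then gives $E=f$.

If $\Psi$ satisfied Eq. (2), the TW system would make $V$ DA, which it is not. Suppose that $K$ had finite rank, with $\Psi=h\,p$. Then $E$ would be a polynomial in finitely many moments $\int_a^sx^jh^2dx$. Integrating by parts, $E-1$ would be a nonzero differential polynomial over $\mathbb C[s]$, without constant term, in one iterated primitive of $h^2$. Since $E$ is DA, so would be $h$, the moments and $V$, again a contradiction. ∎

We add three remarks on the scope of the theorems.

- Infinite rank is needed in Theorem 1. For $\Psi=\sqrt w\,(x,1)^t$ and $w=e^{-\cosh x}$, the function $E=1-z\int_a^sw$ is DA, although Eq. (2) fails.
- Condition (iv) is invariant under analytic changes of variable. Theorem 1 therefore also applies to kernels with denominator $e^{bx}-e^{by}$, in the variable $e^{bx}$. For infinite rank it shows that the exponential criteria, Eq. (2.37) of TW, are necessary.
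- Theorem 2 gives a converse at $z=1$ for two intervals. Let $E_2=\mathrm{Det}(\mathbb I-\mathbf K_{(a,s)\cup(t,t')})$, so that $\partial_{t'}E_2|_{t'=t}=-J$. If the partial derivatives of $E_2$ generate a field of finite transcendence degree, then the functions $(\partial_t+\partial_{t'})^j\partial_{t'}E_2$ satisfy a polynomial relation. Setting $t'=t$ shows that $J$ is DA in $t$, so a kernel of infinite rank satisfies Eq. (2).

## 4. Applications to random matrix theory

### 4.1. Unitary ensembles of finite size

Let $w$ be positive and analytic on $X$, with all moments finite. Consider the ensemble

$$\prod_{i=1}^Nw(x_i)\,dx_i\prod_{i<j}(x_i-x_j)^2,\qquad x_i\in X .$$

Its kernel is of the form (1), with $\Psi_N$ a constant multiple of $\sqrt w\,(p_N,p_{N-1})^t$, where the $p_j$ are the orthonormal polynomials. Let $E_N(a,s;z)$ be its Fredholm determinant.

**Corollary 1.** *The following are equivalent.*

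*(a) $w'/w$ is a rational function.*

*(b) There is an $n$ such that $s\mapsto E_N(a,s;z)$ has complexity at most $n$ for all $N$, $a$ and $z$.*

*(c) There is an $n$ such that this holds for infinitely many $N$ and all $a$, $z$.*

*Proof.* Assume (a). By the classical theory of semiclassical polynomials, $\Psi_N$ satisfies Eq. (2) with degrees bounded independently of $N$ [15]. The equation found in the proof of (i)⇒(ii) depends only on this bound, which gives (b). Clearly (b) implies (c).

Assume (c). By Theorem 3, $\Psi_N\in\mathcal T_d$ for some $d$ and some $N>d+1$. The polynomials $p_N$ and $p_{N-1}$ are coprime and have degrees greater than $d$, so $m\ne0$. The first row of Eq. (2) reads

$$m\Bigl(p_N'+\frac{w'}{2w}\,p_N\Bigr)=Ap_N+Bp_{N-1},$$

which gives (a). ∎

The coefficients of the equations in (c) may depend on $N$, $a$ and $z$ in any way. Hence there is no Painlevé-type equation for $E_N$, with $N$ as a parameter in its coefficients, for the Stieltjes–Wigert weight $e^{-(\log x)^2}$ or for $e^{-\cosh x}$. The same is true for $e^{-\sqrt x}$ and $e^{-x^2}+e^{-x^4}$, although these weights satisfy linear differential equations with polynomial coefficients.

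### 4.2. Thinned and deformed kernels

Retaining each particle independently with probability $\theta(x)$ replaces $\Psi$ by $\sqrt\theta\,\Psi$.

**Corollary 2.** *Each of the following kernels has infinite rank and violates the TW criteria, so the negative conclusions of Theorems 1 and 2 apply to it:*

*(a) the sine, Airy or Bessel kernel, thinned by a nonconstant analytic function $0<\theta\le1$;*

*(b) the kernel $\sin(p(x)-p(y))/(\pi(x-y))$, where $p$ is analytic and $p'$ is not rational.*

*Proof.* (a) For these kernels $\varphi/\psi$ is meromorphic on $\mathbb C$ with infinitely many zeros. It is therefore transcendental over $\mathbb C(x)$, and the rank is infinite. Write $\Psi'=\Omega_0\Psi$ with $\Omega_0$ rational and traceless, and suppose that $\sqrt\theta\,\Psi$ satisfies such an equation with matrix $\Omega$. Then

$$(\Omega-\Omega_0)\Psi=\frac{\theta'}{2\theta}\,\Psi .$$

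Pairing with $\Psi$ gives a quadratic relation for $\varphi/\psi$, which must be trivial. As $\Omega-\Omega_0$ is traceless, it vanishes, and $\theta'=0$.

(b) Here $\Psi$ is a constant multiple of $(e^{ip},e^{-ip})^t$. Since $p'$ is not rational, neither $e^{2ip}$ nor $e^{4ip}$ is rational, and the rank is infinite. Equation (2) would give $imp'=A+Be^{-2ip}=A+Ce^{2ip}$. This forces $B=C=0$, which makes $p'$ rational. ∎

As an example, thin the Airy process by the Fermi factor $\theta(x)=1/(1+e^{-x})$. After the reflection $x\mapsto-x$, Theorem 2 applies at the infinite endpoint. The joint density $P_{12}(t,s)$ of the two largest particles thus satisfies no algebraic differential equation in $t$, for all but countably many $s$. This complements the integro-differential description of thinned Jánossy densities in Ref. [12]. We make no claim about the dependence on the shift parameter studied there.

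### 4.3. Higher Jánossy densities

Let $K$ be real and positive semidefinite, and fix loci $t_2,\dots,t_k\in X$ with $\det[K(t_i,t_j)]_{i,j=2}^k>0$. By Ref. [7], $J_k(t,t_2,\dots,t_k;I)$ is this determinant times the first Jánossy density of a transformed kernel $\tilde K$. The vector $\tilde\Psi$ is analytic, and it is the product of $\Psi$ with a rational matrix of determinant one.

Such a matrix and its inverse preserve both Eq. (2) and linear independence over $\mathbb C(x)$. So if $K$ has infinite rank and violates the TW criteria, the same holds for $\tilde K$. Under the hypotheses of Theorem 2, the function $t\mapsto J_k(t,t_2,\dots,t_k;(a,s))$ is then not DA, for all but countably many $s$.

## 5. Conclusion and perspectives

For analytic kernels (1) of infinite rank, a traceless rational connection is equivalent to the existence of an algebraic differential equation for the family $E(a,s;z)$, and it is necessary for the Jánossy densities to satisfy one in the locus of a particle. In this setting, no other method can give algebraic differential equations for a larger class of kernels than the TW method does. The proof also explains the $\mathrm{SL}(2)$ structure emphasized in Ref. [7]: it expresses that the branching exponent at colliding endpoints does not depend on where they collide.

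Several questions remain open.

- Theorem 1 does not identify the exceptional null set. In particular, we do not know whether Eq. (2) follows when $E(a,s;1)$ is DA in $s$ for every $a$. Proposition 2 shows that one value of $a$ does not suffice, at least without positivity.
- The bound $d(n)$ in Theorem 3 is not explicit. An explicit bound for equations of second order could lead to a list of all kernels (1) that are solved by the six Painlevé equations.
- We have not treated integrable kernels with more than two components, such as the Pearcey kernel, nor Pfaffian processes. In higher rank the pairing of two conjugates no longer determines the connection, so further invariants would have to be controlled.
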